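\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{O(K^{-\infty})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Gaussian Wiretap Channel: Sharp Asymptotics of the Secrecy-Capacity under a Support Size Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how much secrecy an input with $K$ mass points can provide over a Gaussian wiretap channel when neither its power nor its amplitude is constrained. For the scalar channel with fixed noise variances $\sigma_1^2<\sigma_2^2$, the best rate falls short of $\log(\sigma_2/\sigma_1)$ by $\frac{\tau}{2K^2}\big(\log\frac{\rme K^2}{\tau}+o(1)\big)$ as $K\to\infty$, where $\tau=\sigma_2^2/\sigma_1^2-1$. The scale and the limiting shape of near-optimal inputs are also determined. In every fixed dimension $n$ the gap has order $K^{-2/n}\log K$. Its two-term expansion is obtained for $n=8$ and $n=24$ and, using a recent computer-assisted preprint on circle packing, for $n=2$. The same proofs give the corresponding asymptotics of the least Fisher information of a Gaussian location mixture with $K$ components.
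\end{abstract}

\section{Introduction}
Let an input $X\in\bbR^n$ be sent over the Gaussian wiretap channel
\begin{align}
Y_1&=X+N_1,\\
Y_2&=X+N_2,
\end{align}
where $X,N_1,N_2$ are independent and $N_i\sim\mathcal N(0,\sigma_i^2I_n)$ with $0<\sigma_1<\sigma_2$. The legitimate receiver sees $Y_1$ and the eavesdropper sees $Y_2$. The scalar case $n=1$ is our main example. We restrict only the number of mass points of the input, and define
\begin{align}
C_K&=\sup_{P_X:\,|\supp(P_X)|\le K} I(X;Y_1)-I(X;Y_2),\label{eq:CK}\\
G_K&=n\log\frac{\sigma_2}{\sigma_1}-C_K. \label{eq:GK}
\end{align}
The first term in \eqref{eq:GK} is the secrecy-capacity at unlimited power, so $G_K$ is the price of using $K$ points.

Without an eavesdropper this problem is trivial, since one moves the points far apart. Here, widely spaced points are also resolved by the eavesdropper, and tightly packed points are resolved by nobody. The support size therefore selects an amplitude. Barletta and Dytso \cite{BD21} asked how many points the optimal input uses at a given amplitude. We ask the reverse question: given $K$ points, over what range should they be spread, with what probabilities, and at what loss in rate?

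\paragraph{Literature Review}
The secrecy-capacity of degraded channels is due to Wyner \cite{Wyner}, and the power-constrained Gaussian case was solved in \cite{LH}. Under the scalar constraint $|X|\le\sfA$ the optimal input has finite support \cite{Ozel}. An upper bound of order $\sfA^2$ on its size was given in \cite{BD21}, which left open whether the size grows with $\sfA$. The vector channel is treated in \cite{Favano,Liu}. For fixed standard constellations, Raghava and Rajan \cite{RR} showed that the secrecy rate peaks at a finite power; see \cite{survey} for a survey. We are not aware of earlier work on the large-$K$ behavior of \eqref{eq:CK}. For the channel without an eavesdropper, the cost of a finite support was studied under a power constraint in \cite{WV} and under an amplitude constraint in \cite{BDeps}.

The closest result concerns the Fisher information $J$. For a $K$-point $X$ and standard Gaussian noise $Z$, Barletta and Dytso \cite{BDFisher} proved that
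\begin{equation}
J(X+Z)\ge\frac{\log K}{\pi^2K^2}\qquad(n=1),\label{eq:known}
\end{equation}
together with lower bounds of order $K^{-2/n}$ in dimension $n$. Integrating \eqref{eq:known} over the noise variance gives $G_K\ge\pi^{-2}\log(\sigma_2/\sigma_1)K^{-2}\log K$ for $n=1$.

Two ingredients of our proofs are borrowed. The first is that the squared Dirichlet eigenfunction minimizes Fisher information on a ball, a fact used by Bickel \cite{Bickel} for the bounded normal mean. The second is to count points by keeping only the diagonal terms of a nonnegative kernel. This argument comes from the theory of designs \cite{DGS,Yudin} and also appears in \cite[Prop.~2]{BDFisher}. Our kernels are the sphere-packing functions of Cohn and Elkies \cite{CE}, whose optimal versions were constructed in \cite{Via,CKMRV,planar}. Related linear programming bounds for point configurations with a spectral gap are studied in \cite{CCV}.

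\paragraph{Outline and Contributions}
Section~\ref{sec:main} states the results, all for fixed $n,\sigma_1,\sigma_2$ and $K\to\infty$. For $n=1$ we obtain a two-term expansion of $G_K$ and the limiting shape of near-optimal inputs. We also show that the sharp asymptotic constant in \eqref{eq:known} is $2$ in place of $1/\pi^2$, and find the next two terms. For $n\ge2$ we raise the order $K^{-2/n}$ to $K^{-2/n}\log K$ and show that this order is attained. Sharp expansions hold for $n=8,24$ and, relying on the preprint \cite{planar}, for $n=2$. Section~\ref{sec:proofs} contains the proofs. Their main step is a local inequality between the density of mass points and the Fisher information caused by discreteness. Section~\ref{sec:conclusion} discusses what remains open.

\paragraph{Notation}
Logarithms are natural. We write $\phi_t$ for the $\mathcal N(0,tI_n)$ density, $J(f)=\int|\nabla f|^2/f$, and $\hat f(k)=\int f(x)\rme^{-\rmi k\cdot x}\rmd x$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or volume. The unit ball is $B$, and $\langle\cdot\rangle$ is the average over $B$.

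Let $\lambda$ be the first Dirichlet eigenvalue of $-\Delta$ on $B$. Let $U\ge0$ be its eigenfunction, normalized by $\langle U^2\rangle=1$ and extended by zero. On the closed ball, $U$ is radial, smooth and comparable to $1-|x|$. Put $d=-\langle\log U^2\rangle$. For $n=1$,
\begin{equation}
\lambda=\pi^2/4,\qquad U(x)=\sqrt2\cos(\pi x/2),\qquad d=\log2. \label{eq:n1}
\end{equation}

Asymptotic notation refers to $K\to\infty$ unless stated otherwise, and $\ell=\log K$. The constants $c,C>0$ may change from line to line and do not depend on $K$. A term $\negl$ is $O(K^{-m})$ for every $m$.

\section{Main Result}\label{sec:main}
After dividing the input by $\sigma_1$, the two noise variances are $1$ and $1+\tau$, where $\tau=\sigma_2^2/\sigma_1^2-1$. For the law $P$ of $X/\sigma_1$, put $f_t=P*\phi_t$ and
\begin{equation}
J_\tau(P)=\int_0^1J(f_{1+\tau s})\rmd s,\qquad
J^\star_\tau(K)=\inf_{|\supp(P)|\le K}J_\tau(P).
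\end{equation}
We also allow $\tau=0$. Then $J_0^\star(K)$ is the least Fisher information of a mixture of $K$ Gaussians with identity covariance. The following standard identity lets us treat both problems together.

\begin{lemma}\label{lem:debruijn}
For $\tau>0$ and any bounded input,
\begin{equation}
I(X;Y_1)-I(X;Y_2)=n\log\frac{\sigma_2}{\sigma_1}-\frac\tau2J_\tau(P).
\end{equation}
In particular, $G_K=\frac\tau2J_\tau^\star(K)$.
\end{lemma}
\begin{IEEEproof}
In terms of differential entropies, the left side equals $n\log(\sigma_2/\sigma_1)+h(f_1)-h(f_{1+\tau})$. Now integrate de Bruijn's identity $\frac{\rmd}{\rmd t}h(f_t)=\frac12J(f_t)$.
\end{IEEEproof}

For the scalar channel, the answer to our question is as follows.

\begin{theorem}\label{thm:scalar}
Let $n=1$ and fix $\sigma_1<\sigma_2$. Then
\begin{align}
G_K&=\frac{\tau}{2K^2}\left(\log\frac{\rme K^2}{\tau}+o(1)\right),\label{eq:scalar}\\
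J_0^\star(K)&=\frac{2\log K+\log\log K+1+\log2+o(1)}{K^2}.
\end{align}
Both values are attained by inputs with $|X|\le(1+o(1))\sfA_K$, where
\begin{equation}
\sfA_K=\frac{\pi\sigma_1K}{\sqrt{2\log K}}.
\end{equation}
Moreover, suppose that $X_K$ has at most $K$ mass points and secrecy rate $\log(\sigma_2/\sigma_1)-(1+o(1))G_K$. Then, after suitable translations, $X_K/\sfA_K$ converges in law to the density $\cos^2(\pi x/2)$ on $[-1,1]$, and the empirical distribution of its mass points converges to the uniform law on $[-1,1]$.
\end{theorem}

Theorem~\ref{thm:scalar} is a case of a result in $n$ dimensions, whose two bounds use the following objects. For a radial function $F$ we write $F(s)$ for its value at radius $s$.

\begin{definition}
Let $\beta,\kappa>0$. A \emph{$(\beta,\kappa)$-lattice} is a lattice in $\bbR^n$ of covolume $\beta$ whose shortest nonzero vectors have length $1$ and are $\kappa$ in number. A \emph{$(\beta,\kappa)$-certificate} is a real, radial, integrable $C^2$ function $F$ on $\bbR^n$ with
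\begin{equation}
F(0)=1,\quad \hat F(0)=\beta,\quad \hat F\ge0,\quad F(s)\le0\ \text{ for } s\ge1,\quad F'(1)\ge-\frac n\kappa.\label{eq:cert}
\end{equation}
\end{definition}

Given $(\beta,\kappa)$, define
\begin{equation}
\eps=\frac{\lambda}{\pi^2}\left(\frac{\beta|B|}{K}\right)^{2/n},\qquad
\varrho(a)=a^2\int_0^1\rme^{-(1+\tau s)a^2}\rmd s.
\end{equation}
The function $\varrho$ decreases to zero on $[1,\infty)$. For large $K$ we may therefore define $\omega>1$ and $R$ by
\begin{equation}
\kappa\varrho(\omega)=\eps,\qquad R=\frac{2\pi}{\omega}\left(\frac{K}{\beta|B|}\right)^{1/n}.\label{eq:omegaR}
\end{equation}
Explicitly,
\begin{equation}
\omega^2=\begin{cases}\log\frac{\kappa}{\tau\eps}+o(1),&\tau>0,\\[2pt]
\log\frac\kappa\eps+\log\log\frac1\eps+o(1),&\tau=0,\end{cases}\label{eq:omega}
\end{equation}
so that $\omega^2\sim\frac2n\log K$ in both cases.

\begin{theorem}\label{thm:main}
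Fix $n\ge1$ and $\tau\ge0$. If a $(\beta,\kappa)$-lattice exists, then
\begin{equation}
J^\star_\tau(K)\le\eps\left(\omega^2+1-d+o(1)\right),\label{eq:upper}
\end{equation}
and this bound is met by laws supported in $(1+o(1))RB$. If a $(\beta,\kappa)$-certificate exists, then
\begin{equation}
J^\star_\tau(K)\ge\eps\left(\omega^2+1-d-o(1)\right).\label{eq:lower}
\end{equation}
Suppose that both exist for the same pair $(\beta,\kappa)$, and let $P_K$ have at most $K$ mass points and satisfy $J_\tau(P_K)\sim J_\tau^\star(K)$. Then, after suitable translations and division by $R$, the law $P_K$ converges weakly to the density $U^2/|B|$, and the empirical distribution of its mass points converges weakly to the uniform law on $B$.
\end{theorem}

\begin{corollary}\label{cor:dims}
For all fixed $n\ge1$ and $\tau\ge0$ we have $J_\tau^\star(K)=\Theta(K^{-2/n}\log K)$. A lattice and a certificate with the same parameters exist in the following cases, where the case $n=2$ relies on the preprint \cite{planar}:
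\begin{equation*}
\begin{array}{c|cccc}
n&1&2&8&24\\\hline
\text{lattice}&\bbZ&\text{hexagonal}&E_8&\text{Leech}\\
\beta&1&\sqrt3/2&2^{-4}&2^{-24}\\
\kappa&2&6&240&196560
\end{array}
\end{equation*}
In these cases \eqref{eq:upper} and \eqref{eq:lower} match, and for $\tau>0$
\begin{equation}
G_K=\frac{\tau\eps}{2}\left(\log\frac{\kappa}{\tau\eps}+1-d+o(1)\right).
\end{equation}
\end{corollary}

Finally, we return to the setting of \cite{BD21}. For $n=1$, let $C_s(\sfA)$ be the secrecy-capacity under $|X|\le\sfA$, and let $P_{X^\star}$ achieve it. Let $K_\gamma(\sfA)$ be the least support size of an input on $[-\sfA,\sfA]$ with secrecy rate at least $C_s(\sfA)-\gamma$.

\begin{corollary}\label{cor:amp}
Let $n=1$ and fix $\sigma_1<\sigma_2$. If $\gamma\to0$ and $\gamma\sfA^2\to\infty$, then
\begin{equation}
K_\gamma(\sfA)\sim\sqrt{\frac{\tau}{2\gamma}\log\frac1\gamma}.\label{eq:Kgamma}
\end{equation}
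Also, as $\sfA\to\infty$,
\begin{equation}
|\supp(P_{X^\star})|\ge\left(\frac{\sqrt2}{\pi}-o(1)\right)\frac{\sfA}{\sigma_1}\sqrt{\log\sfA}.\label{eq:supp}
\end{equation}
\end{corollary}

The right side of \eqref{eq:Kgamma} does not depend on $\sfA$. The bound \eqref{eq:supp} is a by-product and is not claimed to be tight; its order can also be deduced from \eqref{eq:known}.

\section{Proofs of the Main Results}\label{sec:proofs}
Put $V=|B|R^n$ and $\eta=n/(2\omega^2)$, so that $\eta$ has order $1/\ell$. By \eqref{eq:omegaR}, uniformly for $|v|\le(\log\ell)^2$,
\begin{equation}
\frac{4\lambda}{R^2}=\eps\omega^2,\qquad
\beta\left(\frac{\sqrt{\omega^2+v}}{2\pi}\right)^n=\frac KV\big(1+\eta v+o(\eta)\big).\label{eq:scales}
\end{equation}
We use freely that convolution with a probability law does not increase $J$.

\subsection{Constructing the input: Proof of the bound in \eqref{eq:upper}}
We sample the profile $U^2$ on a lattice whose spacing varies slightly with the radius. The Fisher information then has two parts, one from the profile and one from the periodic ripple of the lattice.

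Let $\Gamma$ be a $(\beta,\kappa)$-lattice with dual $\Gamma^*$. Fix $\zeta>0$ and a radial step function $v$ on $B$, taking the values $v_j$ on finitely many concentric shells $B_j$. Define $a_j$, $\bar R$, $H$ and $g$ by
\begin{equation}
a_j^2=\omega^2+v_j,\quad \bar R^n=R^n\big(1-\eta(\langle v\rangle+\zeta)\big),\quad H=\bar R^{1/4},\quad g(x)=\frac{U(x/\bar R)^2}{|B|\bar R^n}.
\end{equation}
Let $\chi_j$ be the indicator of $\bar RB_j$ convolved with a fixed smooth mollifier scaled to radius $H$. For this purpose the outermost shell is extended to infinity, so that $\sum_j\chi_j=1$.

Let $\Pi_j$ give mass $\beta^{-1}(2\pi/a_j)^n$ to each point of $(2\pi/a_j)\Gamma^*$. By Poisson summation, $\Pi_j=\sum_{k\in\Gamma}\rme^{\rmi a_jk\cdot x}$ as a tempered distribution. Set
\begin{equation}
P=\sum_jg\chi_j\Pi_j .
\end{equation}
By \eqref{eq:scales}, the number of mass points of $P$ is at most
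\begin{equation}
\sum_j\beta\Big(\frac{a_j}{2\pi}\Big)^n\bar R^n\big(|B_j|+O(H/\bar R)\big)=K\big(1-\eta\zeta+o(\eta)\big)\le K.
\end{equation}
The total mass of $P$ is a sum of Riemann sums and equals $1+O(1/H)$. Since $J$ is homogeneous of degree one, normalizing $P$ changes $J_\tau(P)$ by a factor $1+O(K^{-c})$. This does not affect \eqref{eq:upper}, so we leave $P$ unnormalized.

\begin{lemma}\label{lem:ach}
Uniformly for $t\in[1,1+\tau]$,
\begin{equation}
J(f_t)\le\frac{4\lambda}{\bar R^2}+\sum_j\kappa a_j^2\rme^{-ta_j^2}\langle U^21_{B_j}\rangle+O(K^{-c}\bar R^{-2}).\label{eq:ach}
\end{equation}
\end{lemma}
\begin{IEEEproof}
First consider the region $|y|>\bar R-H$. The Cauchy--Schwarz inequality gives
\begin{equation}
\frac{|\nabla f_t(y)|^2}{f_t(y)}\le\int\frac{|y-x|^2}{t^2}\phi_t(y-x)P(\rmd x).
\end{equation}
Hence this region contributes at most
\begin{equation}
nP(|x|>\bar R-2H)+\negl=O(H^3/\bar R^3)=O(\bar R^{-9/4}).
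\end{equation}

Second, let $|y|\le\bar R-H$. Since $U(x)$ is comparable to $1-|x|$, we have $g(y)\ge c\bar R^{-n-3/2}$. For the same reason, the derivatives of order $m$ of $g\chi_j$ are $O(H^{-m}g(y))$ within distance $H/2$ of $y$. Let $T_j(x-y)$ be the Taylor polynomial of degree $7$ of $g\chi_j$ at $y$. Replacing $g\chi_j$ by it in the sums defining $f_t(y)$ and $\nabla f_t(y)$ causes an error $O(g(y)H^{-8})=O(g(y)\bar R^{-2})$. Poisson summation then gives
\begin{equation}
f_t(y)=\sum_j\sum_{k\in\Gamma}\rme^{\rmi a_jk\cdot y-ta_j^2|k|^2/2}\,\bbE\big[T_j(\sqrt tZ+\rmi ta_jk)\big]+O(g(y)\bar R^{-2}),
\end{equation}
where $Z\sim\mathcal N(0,I_n)$. After an integration by parts, the same formula holds for $\nabla f_t(y)$ with $\nabla T_j+\rmi a_jkT_j$ in place of $T_j$.

For $k=0$, note that $\sum_jT_j$ is the Taylor polynomial of $g$. These terms contribute $g(y)(1+O(1/H))$ to $f_t(y)$. Because $\bbE[Z]=0$, they contribute $\nabla g(y)+O(\bar R^{-n-3})$ to $\nabla f_t(y)$, and this error is $O(g(y)\bar R^{-3/2})$.

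For $k\ne0$, the expectations of $T_j$ and $\nabla T_j$ equal $g(y)\chi_j(y)$ and $0$, respectively, up to $O(g(y)|a_jk|^7/H)$. Moreover, $\rme^{-ta_j^2/2}\le\ell^C/\bar R$ by \eqref{eq:omega}. The terms with $|k|>1$ therefore sum to $O(K^{-c}g(y)/\bar R)$. Altogether,
\begin{equation}
f_t=g\,(1+O(K^{-c})),\qquad \nabla f_t=\nabla g+g\Psi+O(K^{-c}g/\bar R),
\end{equation}
where the real vector field
\begin{equation}
\Psi(y)=\sum_j\chi_j(y)\rme^{-ta_j^2/2}\sum_{k\in\Gamma,\,|k|=1}\rmi a_jk\,\rme^{\rmi a_jk\cdot y}
\end{equation}
satisfies $|\Psi|\le\ell^C/\bar R$. Up to $O(K^{-c}\bar R^{-2})$, the second region thus contributes
\begin{equation}
\int_{|y|\le\bar R-H}\left(\frac{|\nabla g|^2}{g}+2\nabla g\cdot\Psi+g|\Psi|^2\right)\rmd y.
\end{equation}

The first term is at most $J(g)=4\lambda/\bar R^2$. For the other two, recall that the Fourier transform of an integrable function at a frequency $k$ is bounded by its total variation divided by $|k|$. The restriction of $\chi_j\nabla g$ to the region has total variation $O(\bar R^{-2})$, so the second term is $O(\ell^C\bar R^{-3})$.

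In the third term we may discard the set where some $\chi_j$ lies strictly between $0$ and $1$, since its $g$-mass is $O(H/\bar R)$. On each remaining shell, expand $|\Psi|^2$ as a sum over pairs $k,k'$. The restriction of $g$ to the shell has total variation $O(1/\bar R)$, so the pairs $k\neq k'$ contribute $O(\ell^C\bar R^{-3})$. The $\kappa$ pairs $k=k'$ give the sum in \eqref{eq:ach}.
\end{IEEEproof}

Averaging over $t$, we arrive at
\begin{align}
J_\tau(P)&\le\frac{4\lambda}{\bar R^2}+\sum_j\kappa\varrho(a_j)\langle U^21_{B_j}\rangle+o(\eps)\label{eq:a1}\\
&=\eps\left(\omega^2+\zeta+\langle v+U^2\rme^{-v}\rangle+o(1)\right),\label{eq:a2}
\end{align}
where \eqref{eq:a1} uses Lemma~\ref{lem:ach} and $\bar R^{-2}=O(\eps\ell)$; and \eqref{eq:a2} uses \eqref{eq:scales} and $\kappa\varrho(a_j)\sim\eps\rme^{-v_j}$. Let $v$ approximate $\log(U^2+\zeta)$ uniformly, and then let $\zeta\to0$. The average in \eqref{eq:a2} tends to $1-d$, which proves \eqref{eq:upper}. Since $\bar R\sim R$ for each fixed $v$ and $\zeta$, a diagonal choice gives the claim about the support.

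\subsection{Counting the mass points locally}
Let $F$ be a $(\beta,\kappa)$-certificate. In this subsection and the next, $P=\sum_ip_i\delta_{x_i}$ is a law with at most $K$ mass points, defined for an unbounded set of $K$, such that
\begin{equation}
J_\tau(P)\le(1+o(1))\eps\omega^2.\label{eq:hyp}
\end{equation}
Any sequence violating \eqref{eq:lower} satisfies \eqref{eq:hyp}. So do the sequences in the last part of Theorem~\ref{thm:main}. Put
\begin{equation}
S=\ell^6,\qquad\delta=\ell^{-2},\qquad\theta=\ell^{-2n-2},\qquad\cT=[1+2\delta,\,1+\tau+2\delta].
\end{equation}

We first separate the profile from the ripple. Let $b=\nabla f_S/f_S$ and, for $t\in\cT$,
\begin{equation}
r_t(y)=\frac1{f_S(y)}\int\frac{|\nabla f_t(z)-b(y)f_t(z)|^2}{f_t(z)}\phi_{S-t}(y-z)\rmd z.
\end{equation}
Expanding the square shows that $\int f_Sr_t=J(f_t)-J(f_S)$. Let $r$ be the average of $r_t$ over $t\in\cT$, which is a single point if $\tau=0$. Since $J(f_t)$ is nonincreasing in $t$,
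\begin{equation}
J_\tau(P)\ge J(f_S)+\cE,\qquad\text{where }\cE=\int f_Sr\ge0.\label{eq:split}
\end{equation}
The local density of mass points and the effective support are defined by
\begin{equation}
L(y)=\sum_i\phi_S(y-x_i),\qquad\Omega=\{y:Vf_S(y)>\theta^2\}.
\end{equation}
Note that $\int L\le K$. Our goal is the following bound.

\begin{lemma}[Local Counting Inequality]\label{lem:local}
There is a set $\Omega'\subseteq\Omega$ with $|\Omega\setminus\Omega'|\le K^{-c}V$ such that, uniformly for $y\in\Omega'$ and $|v|\le(\log\ell)^2$,
\begin{equation}
\frac VKL(y)\ge1+\eta v-(1+o(1))\,\eta\,\rme^{v-1}\frac{r(y)}{\eps}-o(\eta).\label{eq:local}
\end{equation}
\end{lemma}

The proof needs three auxiliary lemmas. The first selects $\Omega'$.

\begin{lemma}\label{lem:flat}
There is a set $\Omega'\subseteq\Omega$ with $|\Omega\setminus\Omega'|\le K^{-c}V$ such that, uniformly for $y\in\Omega'$, $t\in\cT$ and $|z-y|\le\ell^4$,
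\begin{equation}
|b(y)|\le K^{-c},\qquad f_t(z)=f_S(y)\big(1+O(K^{-c})\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $M(y)$ be the supremum of $|\nabla f_t(z)|$ over $1+2\delta\le t\le S$ and $|z-y|\le\ell^4$. From $\nabla f_t=\nabla f_{1+\delta}*\phi_{t-1-\delta}$ we get
\begin{equation}
M\le|\nabla f_{1+\delta}|*\Upsilon,\qquad\Upsilon(x)=(2\pi\delta)^{-n/2}\rme^{-(|x|-\ell^4)_+^2/(2S)},
\end{equation}
and $\int\Upsilon\le\ell^C$. By Cauchy--Schwarz and monotonicity in $t$,
\begin{equation}
\Big(\int|\nabla f_{1+\delta}|\Big)^2\le J(f_{1+\delta})\le\max(1,\tau/\delta)J_\tau(P).
\end{equation}
Hence $\int M\le\ell^CK^{-1/n}$ by \eqref{eq:hyp}. Take
\begin{equation}
\Omega'=\{y\in\Omega:M(y)\le K^{-1/(2n)}f_S(y)\}.
\end{equation}
Markov's inequality gives $|\Omega\setminus\Omega'|\le\ell^CK^{-1/(2n)}V\theta^{-2}\le K^{-c}V$.

For $y\in\Omega'$ the bound on $b$ is immediate, and $f_t$ oscillates by at most $K^{-c}f_S(y)$ on the ball $|z-y|\le\ell^4$. Finally, $f_S(y)=(f_t*\phi_{S-t})(y)\ge\theta^2/V$, the function $f_t$ is bounded by $1$, and $\phi_{S-t}$ has mass $\negl$ beyond radius $\ell^4$. These facts give the second claim.
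\end{IEEEproof}

Fix $y\in\Omega'$. Until the end of this subsection we translate $y$ to the origin and multiply $P$ by a constant so that $f_S(0)=1$. This leaves $b=b(0)$, $r_t=r_t(0)$, $r=r(0)$ and $L=L(0)$ unchanged. The total mass becomes at most $V\theta^{-2}\le K^2$. All estimates below are uniform in $y$. Define
\begin{equation}
w(x)=\rme^{-|x|^2/(4S)},\quad W=(2\pi S)^{n/2},\quad\nu=wP,\quad m(\rmd k)=\frac{|\hat\nu(k)|^2}{(2\pi)^nW}\rmd k,
\end{equation}
and note that $w^2=W\phi_S$. The measure $m$ is a local power spectrum of the input.

\begin{lemma}\label{lem:spectrum}
We have
\begin{align}
m(|k|\le1)&\le1+O(K^{-c}),\qquad\int_{|k|\le1}|k|^2m(\rmd k)=O(1/S),\label{eq:low}\\
\int_{1\le|k|\le2\omega}\varrho(|k|)\,m(\rmd k)&\le(1+o(1))r+\negl.\label{eq:high}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $t\in\cT$, let $w_t(z)=\rme^{-|z|^2/(4S-2t)}$ and $\alpha=1-t/(2S)$. Completing the square gives $w_t(z)\phi_t(z-x)=\alpha^{n/2}w(x)\phi_{\alpha t}(z-\alpha x)$. Therefore
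\begin{equation}
\widehat{w_tf_t}(k)=\alpha^{n/2}\rme^{-\alpha t|k|^2/2}\hat\nu(\alpha k).\label{eq:ft}
\end{equation}
The same identity holds with $f_t$ replaced by $1$ and $\nu$ by $w$. Lemma~\ref{lem:flat} gives $\int w_t|f_t-1|=O(K^{-c})$, so $\hat\nu=\hat w+O(K^{-c})$ on $|k|\le1$. Since $(2\pi)^{-n}W^{-1}|\hat w|^2=\phi_{1/(4S)}$, this proves \eqref{eq:low}.

For \eqref{eq:high}, let $\|\cdot\|$ be the $L^2$ norm and put $D=\nabla f_t-bf_t$. In the spatial integrals below, the region $|z|>\ell^4$ contributes $\negl$ because of the Gaussian factor $w_t$. On $|z|\le\ell^4$ we have $f_t=1+o(1)$ and $w_t^2=(1+o(1))W\phi_{S-t}$. Thus
\begin{equation}
\|w_tD\|^2\le(1+o(1))Wr_t+\negl.\label{eq:D}
\end{equation}

The weight $w_t^2\rme^{2b\cdot z}$ is a multiple of a Gaussian density with covariance at most $SI_n$. Apply the Gaussian Poincar\'e inequality for this weight to $f_t\rme^{-b\cdot z}$, whose gradient is $D\rme^{-b\cdot z}$ and whose mean $c_0$ is $O(K^2)$. For $q=f_t-c_0\rme^{b\cdot z}$ this gives
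\begin{equation}
\|w_tq\|\le\ell^3\|w_tD\|,\qquad\|w_t\nabla q\|\le(1+o(1))\|w_tD\|,\label{eq:poincare}
\end{equation}
where the second bound follows from the first and $\nabla q=D+bq$. Next,
\begin{equation}
\Delta(w_tq)=\operatorname{div}(w_t\nabla q)+\nabla w_t\cdot\nabla q+q\Delta w_t.\label{eq:laplace}
\end{equation}
On $|z|\le\ell^4$ we have $|\nabla w_t|\le C\ell^{-2}w_t$ and $|\Delta w_t|\le C\ell^{-4}w_t$. By \eqref{eq:poincare}, the last two terms in \eqref{eq:laplace} have norm at most $C\ell^{-1}\|w_tD\|+\negl$. Take Fourier transforms in \eqref{eq:laplace}, divide by $|k|$ on $|k|\ge1$, and use Plancherel's theorem and \eqref{eq:D}. The result is
\begin{equation}
\frac1{(2\pi)^n}\int_{|k|\ge1}|k|^2|\widehat{w_tq}(k)|^2\rmd k\le(1+o(1))Wr_t+\negl.\label{eq:hp}
\end{equation}

The transform of $c_0w_t\rme^{b\cdot z}$ is $O(K^3\rme^{-S|k|^2/2})$ on $|k|\ge1$. Hence \eqref{eq:hp} also holds with $f_t$ in place of $q$. Inserting \eqref{eq:ft}, replacing $k$ by $k/\alpha$ and shrinking the domain, we obtain
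\begin{equation}
\int_{1\le|k|\le2\omega}|k|^2\rme^{-t|k|^2/\alpha}m(\rmd k)\le(1+o(1))r_t+\negl.
\end{equation}
Here $t/\alpha=t-2\delta+O(\ell^{-2})$ and $|k|^2=O(\ell)$, so the exponential equals $(1+o(1))\rme^{-(t-2\delta)|k|^2}$. Averaging over $t\in\cT$ gives \eqref{eq:high}.
\end{IEEEproof}

The third lemma compares the certificate with $\varrho$. It is where the slope condition in \eqref{eq:cert} enters.

\begin{lemma}\label{lem:tangent}
Let $a^2=\omega^2+v$. Uniformly for $|v|\le(\log\ell)^2$ and $1\le s\le a$,
\begin{equation}
F(s/a)\le(1+o(1))\,\eta\,\rme^{v-1}\varrho(s)/\eps.\label{eq:tangent}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $x=a^2-s^2$. Note that $\varrho(s)\rme^{s^2}$ equals $s^2$ if $\tau=0$ and $(1-\rme^{-\tau s^2})/\tau$ otherwise. If $x\le\sqrt\ell$, it follows that $\kappa\varrho(s)=(1+o(1))\eps\rme^{x-v}$. In this range $1-s/a=(1+o(1))x/(2\omega^2)$, so Taylor's theorem and \eqref{eq:cert} give
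\begin{equation}
F(s/a)\le\Big(\frac n\kappa+o(1)\Big)\Big(1-\frac sa\Big)=(1+o(1))\frac{\eta x}{\kappa}.
\end{equation}
Now use $x\le\rme^{x-1}$. If $x>\sqrt\ell$, then $\varrho(s)\ge c\ell^{-1}\eps\rme^{x-v}$. The right side of \eqref{eq:tangent} is then at least $c\ell^{-2}\rme^{\sqrt\ell}$, while the left side is bounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:local}]
Let $\nu_i=p_iw(x_i)$ and $a^2=\omega^2+v$. Then
\begin{align}
\int F(k/a)\,m(\rmd k)&=\frac{a^n}{(2\pi)^nW}\sum_{i,j}\nu_i\nu_j\hat F\big(a(x_i-x_j)\big)\\
&\ge\beta\Big(\frac a{2\pi}\Big)^n\frac{\sum_i\nu_i^2}{W}\label{eq:diag}\\
&\ge\frac{K}{VL}\big(1+\eta v+o(\eta)\big),\label{eq:cs}
\end{align}
where \eqref{eq:diag} keeps only the terms $i=j$, which is allowed because $\hat F\ge0$; and \eqref{eq:cs} follows from \eqref{eq:scales} and the Cauchy--Schwarz bound $W^2=(\sum_i\nu_iw(x_i))^2\le WL\sum_i\nu_i^2$.

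We now bound the same integral from above. On $|k|\le1$ use $F(k/a)\le1+C|k|^2$ and \eqref{eq:low}. On $1\le|k|\le a$ use \eqref{eq:tangent} and \eqref{eq:high}. On $|k|\ge a$ the integrand is nonpositive. Hence
\begin{equation}
\int F(k/a)\,m(\rmd k)\le1+\frac CS+(1+o(1))\,\eta\,\rme^{v-1}\frac r\eps.
\end{equation}
Combining the two bounds and using $1/(1+x)\ge1-x$ for $x\ge0$ gives \eqref{eq:local}.
\end{IEEEproof}

\subsection{Proof of the limiting shape and of the bound in \eqref{eq:lower}}
We return to the probability law $P$. The local bound will be combined with the following form of the Faber--Krahn inequality. For $n=1$ it is elementary, since the first eigenvalue of an open set is determined by its longest interval.

\begin{theorem}[Quantitative Faber--Krahn Inequality \cite{BDV}]\label{thm:FK}
There is $c_n>0$ such that the first Dirichlet eigenvalue $\lambda(\mathcal O)$ of any nonempty bounded open set $\mathcal O\subset\bbR^n$ satisfies
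\begin{equation}
\left(\frac{|\mathcal O|}{|B|}\right)^{2/n}\lambda(\mathcal O)\ge\lambda+c_n\inf_{B'}\left(\frac{|\mathcal O\triangle B'|}{|\mathcal O|}\right)^2,
\end{equation}
where $B'$ ranges over the balls of volume $|\mathcal O|$.
\end{theorem}

Let $u(x)=\sqrt{Vf_S(Rx)}$, $u_s=(u-s)_+$ and $\mu(s)=|\{u>s\}|/|B|$. Thus $\mu(\theta)=|\Omega|/V$. In this subsection, norms are taken with respect to $\rmd x/|B|$. By \eqref{eq:scales}, \eqref{eq:hyp} and \eqref{eq:split},
\begin{equation}
\|u\|_2=1,\qquad\|\nabla u\|_2^2=\lambda\xi,\qquad\text{where }\xi=\frac{J(f_S)}{\eps\omega^2}\le1+o(1).\label{eq:xi}
\end{equation}
Using $u_s$ as a test function on $\{u>s\}$, Theorem~\ref{thm:FK} gives
\begin{equation}
\mu(s)\ge\xi^{-n/2}\|u_s\|_2^n,\qquad s>0.\label{eq:FK}
\end{equation}
From $\sqrt{f_S(y)}\le\sum_i\sqrt{p_i\phi_S(y-x_i)}$ we get $\|u\|_1\le\sqrt{K/V}\,(8\pi S)^{n/4}=O(\ell^{2n})$. Since $u_\theta^2\ge u^2-2\theta u$ and $(u-u_\theta)^2\le\theta u$, it follows that
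\begin{equation}
\|u_\theta\|_2=1-O(\ell^{-2}),\qquad\|u-u_\theta\|_2\to0.\label{eq:trunc}
\end{equation}

\begin{lemma}\label{lem:shape}
We have $\xi\to1$ and $\mu(\theta)\to1$. After suitable translations of $P$, we have $u\to U$ in $L^2$ and $\frac VKL(R\,\cdot)\to1_B$ in $L^1$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:local} with the constant $v=\log(\theta^2/\ell)$. On $\Omega'$ we have $\rme^v\le Vf_S/\ell$, and so
\begin{equation}
\frac VKL\ge1-o(1)-\frac{\eta V}{\eps\ell}f_Sr.
\end{equation}
The integral of the last term is $o(V)$, because $\cE=O(\eps\ell)$. Using $\int L\le K$, we conclude that
\begin{equation}
\mu(\theta)\le1+o(1),\qquad\int_\Omega\Big(1-\frac VKL\Big)_+=o(V).\label{eq:first}
\end{equation}
Together with \eqref{eq:xi}--\eqref{eq:trunc}, this forces $\xi\to1$ and $\mu(\theta)\to1$.

The first eigenvalue of $\{u>\theta\}$ is therefore at most $\lambda+o(1)$. By Theorem~\ref{thm:FK}, after a translation, $|\{u>\theta\}\triangle B|\to0$. The functions $u_\theta$ are bounded in $H^1(\bbR^n)$, hence in $L^p$ for some $p>2$. By H\"older's inequality their $L^2$ norm outside $B$ tends to zero.

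By Rellich's theorem, every subsequence of $u_\theta$ has a further subsequence converging in $L^2(\bbR^n)$. Its limit is a nonnegative element of $H_0^1(B)$ with norm one and Dirichlet energy at most $\lambda$, so it equals $U$. With \eqref{eq:trunc} this gives $u\to U$. The last claim follows from \eqref{eq:first}, from $|\{u>\theta\}\triangle B|\to0$, and from $\|\frac VKL(R\,\cdot)\|_1\le1$.
\end{IEEEproof}

Since $\sqrt S/R\to0$, smoothing by $\phi_S$ does not affect weak limits at scale $R$. Lemma~\ref{lem:shape} therefore proves the last part of Theorem~\ref{thm:main}.

To prove \eqref{eq:lower}, fix $\zeta>0$ and let $Q=\max U\ge1$. Apply Lemma~\ref{lem:local} again, now with
\begin{equation}
v(y)=1-\zeta+2\log\min\{u(y/R),Q\}.
\end{equation}
On $\Omega$ we have $|v|=O(\log\ell)$ and $\rme^{v-1}\le\rme^{-\zeta}Vf_S$. Put $\mu_0=\xi^{-n/2}\|u_\theta\|_2^n$, which equals $\xi^{-n/2}+o(\eta)$ by \eqref{eq:trunc}. For large $K$,
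\begin{align}
1+\frac{\eta\cE}{\eps}+o(\eta)&\ge\frac1V\int_\Omega(1+\eta v)\label{eq:g1}\\
&=\big(1+\eta(1-\zeta)+2\eta\log\theta\big)\mu(\theta)+2\eta\int_\theta^Q\mu(s)\frac{\rmd s}{s}\label{eq:g2}\\
&\ge\big(1+\eta(1-\zeta)\big)\mu_0+2\eta\int_\theta^Q\big(\mu(s)-\mu_01_{\{s<1\}}\big)\frac{\rmd s}{s},\label{eq:g3}
\end{align}
where \eqref{eq:g1} follows by integrating \eqref{eq:local} over $\Omega'$ and using $\int L\le K$, $|\Omega|=O(V)$, $|\Omega\setminus\Omega'|\le K^{-c}V$ and $(1+o(1))\rme^{-\zeta}\le1$; \eqref{eq:g2} is the layer-cake formula; and \eqref{eq:g3} follows from \eqref{eq:FK} at $s=\theta$, since the coefficient of $\mu(\theta)$ tends to one.

For $s\ge\theta$ we have $\|u_s\|_2\ge\|u_\theta\|_2-s\sqrt{\mu(\theta)}$, so \eqref{eq:FK} gives $\mu(s)\ge\mu_0-Cs$. The integrand in \eqref{eq:g3}, including the factor $1/s$, is thus bounded below by $-C$. By Lemma~\ref{lem:shape}, $\mu_0\to1$ and $\liminf\mu(s)\ge\langle1_{\{U>s\}}\rangle$ for each $s>0$. By Fatou's lemma, the lower limit of the integral is at least
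\begin{equation}
\int_0^Q\big(\langle1_{\{U>s\}}\rangle-1_{\{s<1\}}\big)\frac{\rmd s}{s}=\langle\log U\rangle=-\frac d2.
\end{equation}
Finally, by convexity,
\begin{equation}
\xi^{-n/2}\ge1-\frac n2(\xi-1)=1-\eta\left(\frac{J(f_S)}{\eps}-\omega^2\right).
\end{equation}
Inserting the last two bounds into \eqref{eq:g3} and dividing by $\eta$ yields
\begin{equation}
\frac{J(f_S)+\cE}{\eps}\ge\omega^2+1-d-\zeta-o(1).
\end{equation}
Since $\zeta$ is arbitrary, \eqref{eq:split} gives \eqref{eq:lower}. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Matching the bounds: Proofs of Theorem~\ref{thm:scalar} and the corollaries}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:dims}]
In every dimension, $\bbZ^n$ is a $(1,2n)$-lattice. The normalized autocorrelation of a smooth nonnegative radial bump supported in $\frac12B$ is a certificate for some $\beta>0$ and every $\kappa$. Theorem~\ref{thm:main} then gives the order of $J_\tau^\star(K)$.

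Now let $\Gamma$ be one of the four listed lattices, scaled to minimal length one. There is a radial function $F$ satisfying the first four conditions in \eqref{eq:cert}, with $\beta$ the covolume of $\Gamma$. This is the statement that the Cohn--Elkies bound is attained by $\Gamma$. Schwartz functions with these properties are given, up to scaling, in \cite{Via} for $n=8$, in \cite{CKMRV} for $n=24$, and in \cite{planar} for $n=2$. For $n=1$ one takes, as in \cite{CE},
\begin{equation}
F(k)=\frac{\sin^2(\pi k)}{\pi^2k^2(1-k^2)},\qquad\hat F(2\pi x)=\left(1-|x|+\frac{\sin(2\pi|x|)}{2\pi}\right)1_{\{|x|\le1\}}\ge0.
\end{equation}

The slope condition then holds automatically. Indeed, for $s$ near $1$,
\begin{equation}
1+\kappa F(s)\ge\sum_{k\in\Gamma}F(sk)=\frac1{\beta s^n}\sum_{x\in\Gamma^*}\hat F(2\pi x/s)\ge s^{-n},
\end{equation}
by the two sign conditions and Poisson summation. Since $F(1)\le0$, the function $1+\kappa F(s)-s^{-n}$ has a local minimum at $s=1$. Hence $\kappa F'(1)=-n$, and $F$ is a $(\beta,\kappa)$-certificate. The formula for $G_K$ follows from Lemma~\ref{lem:debruijn} and \eqref{eq:omega}.
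\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scalar}]
Take $n=1$, $\beta=1$ and $\kappa=2$. By \eqref{eq:n1}, $\eps=K^{-2}$, $d=\log2$ and $\sigma_1R=\pi\sigma_1K/\omega\sim\sfA_K$. By \eqref{eq:omega}, up to $o(1)$, $\omega^2$ equals $\log(2K^2/\tau)$ if $\tau>0$ and $\log(4K^2\log K)$ if $\tau=0$. Substitute these values into Theorem~\ref{thm:main} and use Lemma~\ref{lem:debruijn}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:amp}]
The density $\sfA^{-1}\cos^2(\pi x/(2\sfA))$ on $[-\sfA,\sfA]$ has Fisher information $\pi^2/\sfA^2$. Using it as the input in Lemma~\ref{lem:debruijn} gives
\begin{equation}
0\le\log\frac{\sigma_2}{\sigma_1}-C_s(\sfA)\le\frac{\tau\pi^2\sigma_1^2}{2\sfA^2}.\label{eq:CsA}
\end{equation}
By \eqref{eq:scalar}, $G_K\sim\tau K^{-2}\log K$. Since $G_K$ is nonincreasing, it is positive for every $K$.

If $\gamma\sfA^2\to\infty$, the right side of \eqref{eq:CsA} is $o(\gamma)$. Thus $K=K_\gamma(\sfA)$ satisfies $G_K\le(1+o(1))\gamma$, which gives the lower bound in \eqref{eq:Kgamma}. Conversely, let $K$ be $1+\zeta$ times the right side of \eqref{eq:Kgamma}, rounded up, with $\zeta>0$ fixed. For small $\gamma$, the input of Theorem~\ref{thm:scalar} has rate above $\log(\sigma_2/\sigma_1)-\gamma$. Its amplitude is $O(\gamma^{-1/2})=o(\sfA)$, so it is admissible. This proves \eqref{eq:Kgamma}.

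For $K=|\supp(P_{X^\star})|$, \eqref{eq:CsA} gives $G_K\le\tau\pi^2\sigma_1^2/(2\sfA^2)$. Hence $K\to\infty$ and $K^2/\log K\ge(2-o(1))\sfA^2/(\pi\sigma_1)^2$, which implies \eqref{eq:supp}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have determined the asymptotic cost of a support size constraint on the scalar Gaussian wiretap channel, and its order in every fixed dimension. To first order, the scale and shape of the best scalar inputs do not depend on the eavesdropper's noise.

The secrecy result does not follow from the case $\tau=0$ alone. For $n=1$, integrating the sharp bound $J(f_t)\ge J_0^\star(K)/t$ over $t$ gives the leading coefficient $\log(1+\tau)$ for $K^2G_K/\log K$. The true coefficient is $\tau$, because one input has to serve all noise levels between the two receivers.

Unequal probabilities are essential. For $n=1$, let $x_{\max}$ be the largest mass point of $P$. For $y\ge x_{\max}+1$ we have $|f_t'(y)|\ge f_t(y)/t$, so that
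\begin{equation}
J(f_t)\ge\frac{P(\{x_{\max}\})}{t^2}\int_1^\infty\phi_t(z)\rmd z.
\end{equation}
Every equiprobable $K$-point input therefore has gap at least $c/K$, wherever its points are placed. It would be interesting to find the exact asymptotics in that class.

Two further questions remain open. Outside $n=1,2,8,24$, we do not know the leading constant or whether lattices attain it. Also, our estimates are for fixed $\tau$. When $\tau$ grows with $K$, the rate $C_K$ must eventually approach $\log K$, and \eqref{eq:scalar} does not describe this transition.

\end{document}
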